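# Computationally Optimal Rates for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a polynomial-time classifier can learn under the three standard assumptions of SVM theory: a complexity exponent $p$ of the RKHS, a Tsybakov noise exponent $q$, and an approximation exponent $\beta$. Our main result is a reduction from the problem of detecting a planted sparse vector. Assuming the conjectured hardness of that problem, which we verify for low-degree tests, it has two consequences. For all $p$, all $q$ and all $\beta\le p/(2p+8)$, no polynomial-time classifier has a better worst-case exponent than the hinge loss SVM, although inefficient classifiers do whenever $p>(q+2)/(q+1)$. For $q=\infty$ and every $\beta<1$, the minimax exponent is attainable in polynomial time if and only if $p\le1$. We also show unconditionally that some restriction on $\beta$ is necessary in the first statement.

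## 1 Introduction

A binary classifier receives a sample $T=((x_1,y_1),\dots,(x_n,y_n))$ from an unknown distribution $P$ on $X\times\{-1,1\}$ and returns a function $f_T$ whose sign predicts new labels. Write $\eta(x):=P(y=1|x)$, $h:=|2\eta-1|$ and $f^*:=\operatorname{sign}(2\eta-1)\in\{-1,1\}$. The excess risk and the excess hinge risk of $f:X\to\mathbb R$ are

$$\mathcal E(f):=\mathbb E\,h\,\mathbf 1\{\operatorname{sign}f\ne f^*\},\qquad \mathcal L(f):=\mathbb E(1-yf)_+-\mathbb E(1-yf^*)_+ .$$

They satisfy $0\le\mathcal E\le\mathcal L$, see [5]. Mammen and Tsybakov [2, 3] showed that empirical risk minimization learns faster when $h$ is rarely small. We fix a constant $A\ge2$ and use their condition in the following form.

**Definition 1.** *$P$ has* noise exponent $q\in[0,\infty)$ *if $P_X(h<t)\le(At)^q$ for all $t>0$. It has noise exponent $\infty$ if $h\ge1/A$ almost surely.*

Minimizing the number of training errors is in general intractable. Steinwart and Scovel [1] therefore sought comparable rates for the support vector machine (SVM)

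$$f_{T,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\big(1-y_if(x_i)\big)_+ ,$$

where $H$ is a separable RKHS with a bounded measurable kernel. They obtained fast rates and left open whether these are optimal [1, Remark 2].

The SVM is used because it can be computed, so its natural competitors are the other efficient classifiers. The aim of this work is to compare it with all of them. Under an average-case hardness conjecture we find a range of parameters in which the SVM misses the minimax rate and yet no efficient method is faster.

Section 2 states and discusses the results, and Section 3 collects some tools. Section 4 contains the reduction, which is our main contribution. Sections 5 and 6 prove the rates with which it is compared. The appendix verifies the conjecture for low-degree tests.

## 2 Definitions and Results

We first recall the two notions from [1] that describe the RKHS. As usual, $\mathcal N$ denotes covering numbers, $B_H$ is the unit ball of $H$, and $L_2(T)$, $L_\infty(T)$ refer to the empirical measure of $T$.

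**Definition 2.** *$H$ has* complexity exponent $p\in(0,2]$ *if there is a constant $C$ with $\log\mathcal N(B_H,\varepsilon,L_2(T))\le C\varepsilon^{-p}$ for all samples $T$ and all $\varepsilon>0$.*

The approximation error function is $a(\lambda):=\min_{f\in H}\big(\lambda\|f\|_H^2+\mathcal L(f)\big)$. We denote the minimizer by $f_{P,\lambda}$.

**Definition 3.** *For $0<\beta<1$ let $\mathcal P(H,q,\beta)$ be the set of distributions with noise exponent $q$ and $a(\lambda)\le A\lambda^\beta$ for all $\lambda>0$. A classifier* has exponent $r$ *on this set if $\sup_P\Pr(\mathcal E(f_T)>n^{-r'})\to0$ for every $r'<r$.*

Our upper bounds hold for all kernels with complexity exponent $p$. The lower bounds hold for the RKHS $H_p$ of the affine kernel $1+\langle x,x'\rangle$ on the ellipsoid

$$X_p:=\Big\{x\in\ell_2:\ \sum_j j^{2/p-1}x_j^2\le1\Big\}.$$

It has complexity exponent $p$ by Lemma 2 below. A possibly randomized classifier runs in *polynomial time* if it computes $\operatorname{sign}f_T(x)$ in time polynomial in the size of $(T,x)$. Points of $X_p$ are given as finite lists of coordinates, and $f_T$ need not belong to $H$. For convenience we allow exact real arithmetic. Rounding is addressed at the end of Section 4.

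Next we describe the problem from which we reduce.

**Definition 4.** *Let $d,m,M\ge2$ be integers, $0<\tau\le1/2$, $\rho:=1/m$ and $\sigma^2:=\rho(1-\rho)/(1-\tau^2)$. The* planted sparse vector problem *is to distinguish two laws of $z_1,\dots,z_M\in\mathbb R^d$. Under the null law the $z_i$ are i.i.d. $\mathsf N(0,I)$. Under the planted law a unit vector $v$ is drawn uniformly, and*

$$z_i=\sigma^{-1}(b_i-\rho)v+\zeta_i,\qquad b_i\sim\mathrm{Bernoulli}(\rho),\quad \zeta_i\sim\mathsf N\big(0,I-(1-\tau^2)vv^\top\big),$$

*with all $b_i,\zeta_i$ independent given $v$. A parameter sequence is* subcritical *if $d,m,M,1/\tau$ are fixed positive powers of $n$ up to constant factors, and for some $\delta>0$ and all large $n$*

$$d\le M\le d^{3/2-\delta}/m. \tag{1}$$

Both laws have mean $0$ and covariance $I$. A test *solves* the problem if both of its error probabilities tend to $0$.

**Conjecture 1.** *No polynomial-time test solves the planted sparse vector problem along a subcritical sequence.*

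To state the results, put $\omega:=\frac{p(1-\beta)}{2\beta}$ and

$$\frac1{r_{\rm stat}}:=\omega+\frac{q+2}{q+1},\qquad \frac1{r_{\rm svm}}:=\omega+\max\Big\{\frac{q+2}{q+1},\,p\Big\},\qquad \frac1{r_{\rm hard}}:=\min\Big\{\omega+p,\ 1+\frac{3p+6}{p+8}\,\omega\Big\}.$$

The three theorems below are unconditional. The first is our main result.

**Theorem 1.** *Let $1<p\le2$ and $0<\beta<1$. If a polynomial-time classifier has an exponent larger than $r_{\rm hard}$ on $\mathcal P(H_p,\infty,\beta)$, then a polynomial-time test solves the planted sparse vector problem along a subcritical sequence.*

To interpret this bound we need the following benchmarks.

**Theorem 2.** *Let $H$ have complexity exponent $p\in(0,2]$, and let $q\in[0,\infty]$ and $0<\beta<1$. On $\mathcal P(H,q,\beta)$ the SVM with $\lambda_n=n^{-r_{\rm svm}/\beta}$ has exponent $r_{\rm svm}$, and some classifier has exponent $r_{\rm stat}$. For $H=H_p$ no classifier has an exponent larger than $r_{\rm stat}$.*

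For $p>1$ the minimum defining $r_{\rm hard}$ equals $\omega+p$ exactly when $\beta\le p/(2p+8)$, and it always exceeds $\omega+1$. For $p\le 1$ we have $r_{\rm svm}=r_{\rm stat}$. Since $\mathcal P(H,\infty,\beta)\subset\mathcal P(H,q,\beta)$, we obtain:

**Corollary 1.** *Assume Conjecture 1 and let $0<p\le2$.*

*(i) For all $q\in[0,\infty]$ and $0<\beta\le p/(2p+8)$, the largest exponent of a polynomial-time classifier on $\mathcal P(H_p,q,\beta)$ is $r_{\rm svm}$, and the SVM attains it. It is smaller than the minimax exponent $r_{\rm stat}$ if and only if $p>(q+2)/(q+1)$.*

*(ii) For every $0<\beta<1$, the minimax exponent on $\mathcal P(H_p,\infty,\beta)$ is attainable in polynomial time if and only if $p\le1$. In that case the SVM attains it.*

Part (i) cannot hold for all $\beta$. Indeed, for $p>1$ and $q=\infty$ we have $r_{\rm svm}\to1/p$ as $\beta\to1$, whereas the following exponent tends to $1$.

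**Theorem 3.** *Let the kernel of $H$ be bounded and computable in polynomial time, and let $1/2<\beta<1$. Then some polynomial-time classifier has exponent $\frac{2\beta-1}{2-\beta}$ on $\mathcal P(H,\infty,\beta)$.*

*Remark 1.* Conjecture 1 is an instance of the conjectured hardness of non-Gaussian component analysis [8, 9], where two matching moments lead to a threshold of order $d^{3/2}$. Mao and Wein [6] state the corresponding conjecture for symmetric sparse vectors. Centered Bernoulli vectors occur in a related conjecture in [7]. The appendix proves that polynomials of degree $d^{\delta/2}$ fail in the whole range (1). We include the noise $\tau$ because lattice methods succeed when it is exponentially small [10].

Less than the full conjecture is needed. If it holds only for $M\le d^{1+c}$ and $m\le d^c$, with some $c>0$, then choosing $\theta$ small in Section 4 still gives (ii), and it gives (i) for all sufficiently small $\beta$.

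*Remark 2.* The exponent obtained in [1] is $\frac{4\beta(q+1)}{(2q+pq+4)(1+\beta)}$. The clipping analysis of [4, Chs. 7 and 8] gives at best $\big(\omega+\frac{q+2}{q+1}+\frac{pq}{2(q+1)}\big)^{-1}$. These results do not bound what other efficient methods can achieve.

Trade-offs between time and sample size are known for sparse halfspaces, by reduction from random formulas [11]. They are also known for margin halfspaces with random label noise, against statistical queries and low-degree tests [12]. Neither setting requires the excess hinge risk to be small. Our hard distributions must satisfy $a(\lambda)\le A\lambda^\beta$ for *all* $\lambda$, and they must stay hard up to the sample size at which the SVM succeeds.

*Remark 3.* For $p>(q+2)/(q+1)$ and $\beta>p/(2p+8)$ we do not determine the best polynomial-time exponent. Moreover, optimality refers to the worst case over kernels with complexity exponent $p$. Particular kernels may allow more.

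*Example 1 (No complexity assumption).* Every bounded kernel has complexity exponent $p=2$. Here $r_{\rm svm}=\beta/(1+\beta)$ for all $q$, which is the limit of the exponent in [1] as $p\to2$. Under Conjecture 1 and for $\beta\le1/6$, low noise therefore does not improve the exponent of efficient classifiers at all. Even for $q=\infty$ they need about $\varepsilon^{-1-1/\beta}$ samples to reach excess risk $\varepsilon$, while about $\varepsilon^{-1/\beta}$ suffice with unlimited time. In contrast, for $\beta>4/5$ Theorem 3 gives efficient rates faster than $n^{-1/2}$.

## 3 Prerequisites

We write $a_n\preceq b_n$ if $a_n\le Cb_n(\log n)^C$, with constants independent of $n$ and $P$. The abbreviation w.h.p. means with probability tending to $1$, uniformly in $P$. If $V\ge0$ and $\mathbb EV\preceq b_n$, then Markov's inequality gives $V\preceq b_n$ with failure probability below any fixed power of $1/\log n$. Integrals are written $Pg$ and empirical means $P_ng$.

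**Lemma 1.** *If $H$ has complexity exponent $p$, then for all samples of size $n$ and $0<t\le1\le R$,*

$$\log\mathcal N(RB_H,t,L_\infty(T))\le C(R/t)^p\log^2(2nR/t).$$

*Proof.* Suppose $B_H$ shatters $D$ points with margin $\varepsilon$. The Gilbert–Varshamov bound gives $e^{cD}$ functions in $B_H$ with mutual $L_2$-distance at least $\varepsilon$ on these points. Hence the fat-shattering dimension satisfies $\mathrm{fat}_\varepsilon\le C\varepsilon^{-p}$. By [14, Lemma 3.5], a uniformly bounded class has $L_\infty(T)$-entropy at most $C(1+\mathrm{fat}_{\varepsilon/4})\log^2(2n/\varepsilon)$ at scale $\varepsilon\le1$. Take $\varepsilon=t/R$. □

We also use the relative margin bound [15, Thm. 6]. For a class $\mathcal G$ of real functions, with probability at least $1-1/n$ all $g\in\mathcal G$ satisfy

$$P(g\ge1)\le2P_n(g>\tfrac12)+\frac Cn\Big(\log n+\sup_{|T|=2n}\log\mathcal N\big(\mathcal G,\tfrac18,L_\infty(T)\big)\Big). \tag{2}$$

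For vectors $\xi_i,\xi_i'$ in Hilbert spaces and independent random signs $\varepsilon_i$, $i\le n$, the matrix Khintchine inequality [16, Thm. 4.1.1] applied on their spans gives

$$\mathbb E\Big\|\sum\varepsilon_i\,\xi_i\otimes\xi_i'\Big\|\preceq\Big\|\sum\|\xi_i'\|^2\xi_i\otimes\xi_i\Big\|^{1/2}+\Big\|\sum\|\xi_i\|^2\xi_i'\otimes\xi_i'\Big\|^{1/2}. \tag{3}$$

By symmetrization this yields Rudelson's inequality [17]: if the $\xi_i$ are i.i.d. with $\|\xi_i\|\le B$ and $S:=\mathbb E\,\xi_1\otimes\xi_1$, then

$$\mathbb E\Big\|\frac1n\sum\xi_i\otimes\xi_i-S\Big\|\preceq B\sqrt{\|S\|/n}+B^2/n. \tag{4}$$

Finally we record two properties of $H_p$.

**Lemma 2.** *$H_p$ has complexity exponent $p$. If $\mathcal L(1)\le\epsilon$, and some $w\in\ell_2$ satisfies $\mathcal L(1+\langle w,\cdot\rangle)=0$ and $\epsilon^\omega\|w\|^p\le1$, then $a(\lambda)\le2\lambda^\beta$ for all $\lambda>0$.*

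*Proof.* Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the empirical second moment operator of $(1,x)$. Then $\mu_1\le2$ and

$$\sum_{i>j+1}\mu_i\le\sup_{x\in X_p}\sum_{i>j}x_i^2\le j^{1-2/p},$$

so $\mu_i\le Ci^{-2/p}$. The image of the unit ball in $L_2(T)$ is an ellipsoid with semi-axes $\sqrt{\mu_i}$. By the classical entropy bound for ellipsoids, its entropy is at most $C\varepsilon^{-p}$. For $p=2$ this argument only uses a bound on the kernel, so it applies to every bounded kernel.

For $\lambda\le1$ we have

$$a(\lambda)\le\lambda+\min\{\epsilon,\lambda\|w\|^2\}\le\lambda^\beta+\epsilon^{1-\beta}\|w\|^{2\beta}\lambda^\beta\le2\lambda^\beta .$$

For $\lambda>1$ use $a(\lambda)\le\mathcal L(0)\le1$. □

## 4 Proof of Theorem 1

The planted direction will mark a set of mass about $n^{-r}$ on which the Bayes label is $-1$. The linear function that finds this set slightly violates the margin at many positive points. The approximation condition requires that these violations can be repaired at a small cost in norm. However, the test cannot know which points need repair.

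We resolve this by splitting the bit "needs repair" into $K$ shares. Any $K-1$ shares carry no information, but their sum is positive whenever the bit is set. This is the parity scheme behind the visual secret sharing of Naor and Shamir [13]. It fits the hinge loss because exceeding the margin at a noise-free point costs nothing.

**Parameters.** Fix $r<1$ strictly between $r_{\rm hard}$ and the exponent of the classifier. There is a $\theta$ with

$$0<\theta\le r,\qquad\theta<\frac2{3p+8},\qquad\frac{1-r}r<\omega\,\frac{1-\theta}{1-p\theta}. \tag{5}$$

Indeed, if $r<2/(3p+8)$ take $\theta=r$, for which the last inequality reads $1/r<\omega+p$. Otherwise take $\theta$ just below $2/(3p+8)$, where its right-hand side approaches $\omega(3p+6)/(p+8)$. Choose $\gamma\in(0,1)$ so small that

$$(1-p\theta+\gamma)\frac{1-r}{1-\theta}<r\omega. \tag{6}$$

Define the constants $K:=\lceil2/\gamma\rceil$ and $\kappa:=2^{-K-4}$, and put

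$$n_0:=\lceil n^{\frac{1-r}{1-\theta}}\rceil,\quad\mu:=\frac{n_0}n,\quad m:=\lceil n_0^\theta\rceil,\quad d:=\lceil n_0^{1-p\theta/2}\rceil,\quad N:=\lceil n_0^{1+\gamma}\rceil,\quad M:=3n_0m,\quad\tau:=n^{-4}.$$

Then $\mu\le1$, and $\mu\rho$ is of order $n^{-r}$. The second condition in (5) says $1+2\theta<\frac32(1-p\theta/2)$, so $(d,m,M,\tau)$ is subcritical.

**The distribution.** Draw a uniform unit vector $v\in\mathbb R^d$ and a table of independent uniform bits $s_{l,j}$, $l\le K$, $j\le N$. Given these, a *core example* is generated as follows.

1. Let $y=-1$ with probability $\kappa$, and $y=1$ otherwise.
2. Draw $b_1,\dots,b_m$ and $\zeta$ as in Definition 4. Set
$$u:=\begin{cases}-b_1&\text{if }y=-1,\\ b_1-2\rho\sum_{i\le m}b_i&\text{if }y=1,\end{cases}\qquad z:=\sigma^{-1}(\rho+u)v+\zeta .$$
3. Choose shares $t\in\{0,1\}^K$. If $y=-1$, let $t=0$. If $y=1$, let $t$ be uniform among the vectors of even weight when $u=0$, and among those of odd weight when $u\ne0$.
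4. Draw independent uniform $j_1,\dots,j_K\le N$ and a uniform tag $\iota\le n^3$. Set $c_l:=t_l\oplus s_{l,j_l}$. We call the pairs $(l,j_l)$ the *slots* of the example.

The input is the vector

$$x:=\Big(\tfrac14d^{-1/p}z,\ \ c_0N^{1/2-1/p}\sum_{l\le K}e_{l,j_l,c_l},\ \ c_0n^{3/2-3/p}e_\iota\Big)\in\mathbb R^d\times\mathbb R^{2KN}\times\mathbb R^{n^3}, \tag{7}$$

where the $e$'s are standard basis vectors and the first block is replaced by $0$ if $\|z\|>2\sqrt d$. The indices in the three blocks are at most $d$, $3KN$ and $4Kn^3$. Hence $x\in X_p$ for a small constant $c_0=c_0(K,p)$.

Let $\eta(u,t):=\Pr(y=1\mid u,t)$. If $t\ne0$ then $\eta(u,t)=1$. If $t=0$ then $u\in\{-1,0\}$, and $\eta(-1,0)=0$. Finally,

$$\Pr(y=1,\,u=0,\,t=0)\ge\tfrac12(1-\rho)^m2^{1-K}\ge4\kappa,$$

so $\eta(0,0)\ge4/5$.

We now define a random distribution $P$. Draw $v$, $s$ and $n^3$ independent core examples, one for each tag, and discard their labels. Give each of the resulting distinct inputs the mass $\mu n^{-3}$ and the conditional probability $\eta(u,t)$. Put the remaining mass $1-\mu$ on $(x,y)=(0,1)$.

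**Lemma 3.** *W.h.p. $P\in\mathcal P(H_p,\infty,\beta)$.*

*Proof.* We have just seen that $h\ge3/5$. Note that $\sigma^{-2}\le2m=o(d)$. By Gaussian and binomial tail bounds, w.h.p. all $n^3$ examples satisfy

$$\|z\|\le2\sqrt d,\qquad|\langle\zeta,v\rangle|\le\tau\log n,\qquad\sum_ib_i\le\log n .$$

Also, w.h.p. at most a fraction $\rho$ of them has $(u,t)=(-1,0)$, since this event has probability $\kappa\rho$. Thus $\mathcal L(1)\le2\mu\rho$.

Consider the function with $f_0(0)=1$ and

$$f_0(x)=1+2u+4\rho\log n\sum_lt_l$$

at the core inputs. If $t=0$, then $f_0=f^*$. If $t\ne0$, then $\eta=1$ and $u\ge-2\rho\log n$, so $f_0\ge1$. Hence $\mathcal L(f_0)=0$. Moreover,

$$f_0(x)-1=2\sigma\langle z,v\rangle+\sum_l\Big(4\rho\,(c_l\oplus s_{l,j_l})\log n-\frac{2\rho}K\Big)-2\sigma\langle\zeta,v\rangle .$$

On the support of $P$, the three terms are linear functions of the three blocks of (7). For the last term this holds because the tag determines $\zeta$. The coefficient vectors have norms $\preceq\sqrt\rho\,d^{1/p}$, $\preceq\rho N^{1/p}$ and $\preceq\tau n^{3/p}\le1$, respectively. So $f_0=1+\langle w,\cdot\rangle$ with

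$$\|w\|^p\preceq\rho^{p/2}d+\rho^pN+1\preceq n_0^{1-p\theta+\gamma}.$$

By (6) we get $(2\mu\rho)^\omega\|w\|^p\to0$, and Lemma 2 applies. □

**Simulation.** We compare three ways of producing $2n$ examples.

(I) Draw $P$, and then draw $2n$ independent examples from $P$.

(II) Draw $v$ and $s$. Independently, each example is a fresh core example with probability $\mu$, and is $(0,1)$ otherwise.

(III) Split given vectors $z_1,\dots,z_M$ into $3n_0$ blocks of length $m$. Proceed as in (II), without drawing $v$ and with two changes. In step 2 take a fresh block $z_1',\dots,z_m'$ and set

$$z:=-z_1'\quad\text{if }y=-1,\qquad z:=z_1'-2\rho\sum_{i\le m}z_i'\quad\text{if }y=1. \tag{8}$$

In step 3 always use even weight when $y=1$. Abort if the blocks run out.

Procedure (III) runs in polynomial time and does not use $v$ or $u$. The number of core examples is binomial with mean $2n_0$, so w.h.p. it does not abort.

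**Lemma 4.** *If the input of (III) has the planted law, the three outputs are within total variation distance $o(1)$ of each other.*

*Proof.* Experiments (I) and (II) can be coupled, together with the variables $(u,t)$, so that they agree unless a tag is repeated. This has probability at most $2/n$.

In both cases of (8) the coefficients have sum $-1$ and sum of squares $1$, because $(1-2\rho)^2+4\rho^2(m-1)=1$. Hence $z=\sigma^{-1}(\rho+u)v+\zeta$, with $u$ and $\zeta$ distributed exactly as in step 2. So (II) and (III) differ only in the parity of the shares.

Call a slot of an example *private* if no other example uses it. Given that there are at most $3n_0$ core examples, the $K$ slots of a fixed one are non-private independently, each with probability at most $3n_0^{-\gamma}$. Since $3n_0(3n_0^{-\gamma})^K\to0$, w.h.p. every core example has a private slot.

Condition on all variables other than the shares, the table and the bits $c_l$, and suppose this event holds. Start from (III). For each core example with $y=1$ and $u\ne0$, take its first private slot $(l,j_l)$ and flip both $t_l$ and $s_{l,j_l}$. No bit $c_l$ of any example changes. The table remains uniform and independent of the shares, and the shares now have the law of step 3. Thus (II) and (III) have the same conditional output law. □

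*Proof (of Theorem 1).* The test runs (III) and trains the classifier on the first $n$ examples. Let $V$ be the set of those core examples among the last $n$ whose slots are *all* private, and let

$$S:=\sum_{i\in V}y_i\,\mathbf 1\{\operatorname{sign}f_T(x_i)=-1\},\qquad B:=\kappa\mu\rho n .$$

The test answers "planted" if $S\le-B/4$. Note that $B$ is of order $n^{1-r}\to\infty$.

Suppose the input is planted. By Lemma 4 we may work with the coupled experiments (I) and (II). In (II), the number of examples among the last $n$ with $(u,t)=(-1,0)$ is binomial with mean $B$. The expected number of those with a non-private slot is $o(B)$. So w.h.p. at least $B/2$ of them lie in $V$. They are exactly the members of $V$ with $f^*=-1$, and all have label $-1$. Therefore

$$S\le-B/2+\#\{i>n:\ \operatorname{sign}f_T(x_i)\ne f^*(x_i)\}.$$

In (I), given $P$ and $f_T$, the last count has mean at most $2n\mathcal E(f_T)$. By Lemma 3 and the choice of $r$, this mean is w.h.p. $o(B)$. Markov's inequality gives $S\le-B/4$ w.h.p.

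Suppose the input has the null law. Then the vectors (8) are independent standard Gaussians, independent of the labels. For an example in $V$, the bits $c_l$ are masked by table entries used nowhere else, so they are independent of its label too. Condition on all inputs, on the labels outside $V$, and on the randomness of the classifier. This fixes $V$ and $f_T$, while the labels in $V$ remain independent with $\Pr(y_i=-1)=\kappa$. Since $\mathbb Ee^{-y_i}=\kappa e+(1-\kappa)/e\le1$, we obtain $\Pr(S\le-B/4)\le e^{-B/4}\to0$. □

The proof tolerates rounding the coordinates of (7) towards $0$ with precision $n^{-C}$, for a large constant $C$. The resulting error in $f_0$ is absorbed by the tag block, in the same way as $\langle\zeta,v\rangle$.

## 5 Proof of Theorem 2

Let $\bar f$ be $f$ clipped to $[-1,1]$, and put $u_f:=1-f^*\bar f\in[0,2]$. Then

$$(1-yf)_+-(1-yf^*)_+=yf^*u_f+g_f,\qquad g_f:=(1-yf)_+-(1-y\bar f)_+\ge0, \tag{9}$$

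and $\mathcal E(f)\le P(hu_f)=P(yf^*u_f)\le\mathcal L(f)$. The next lemma combines offset symmetrization, as in [18], with a chaining whose increments are nonnegative.

**Lemma 5.** *Let $P$ have noise exponent $q$, and let $\mathcal U\ni0$ be a separable class of functions $X\to[0,2]$. Suppose that $D\ge1$ and $\log\mathcal N(\mathcal U,t,L_\infty(T))\le Dt^{-p}$ for all samples of size $n$ and all $t\in[\frac1{2n},1]$. If $\frac12\le\nu\le\min\{\frac{q+1}{q+2},\frac1p\}$, then*

$$Z:=\sup_{u\in\mathcal U}\Big(|(P-P_n)(yf^*u)|-\tfrac12P(hu)\Big)\quad\text{satisfies}\quad\mathbb EZ\preceq(D/n)^\nu .$$

*Proof.* With $w:=\pm yf^*-h/4$ we have $|w|\le2$ and

$$\pm(P-P_n)(yf^*u)-\tfrac12P(hu)=(P-P_n)(wu)-\tfrac14(P+P_n)(hu).$$

By symmetrization it suffices to bound $\mathbb E\sup_u\frac1n\sum_i(\varepsilon_iw_i-h_i/4)u(x_i)$.

Fix the sample, and let $t_j:=2^{-j}$ for $0\le j\le J:=\lceil\log_2n\rceil$. Let $\pi_ju$ approximate $u$ in a minimal $t_j$-net. Put $u_{-1}:=0$ and $u_j:=\max\{u_{j-1},\pi_ju-t_j\}$. Then $u_j\le u\le u_j+2t_j$ on the sample. The increment $\Delta=u_j-u_{j-1}$ lies in $[0,b]^n$ with $b:=4t_j$, and ranges over at most $e^{D_j}$ vectors, where $D_j:=CDt_j^{-p}$.

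For $\gamma>0$, the exponential moment bound with parameter $\gamma/(8b)$ gives

$$\mathbb E_\varepsilon\max_\Delta\sum_i\Big(\varepsilon_iw_i-\frac{h_i}4\Big)\Delta_i\le\frac{8bD_j}\gamma+\max_\Delta\sum_i\frac{\gamma-h_i}4\Delta_i\le\frac{8bD_j}\gamma+\frac{b\gamma}4\#\{i:h_i<\gamma\}.$$

Write $\nu=\frac{q'+1}{q'+2}$ with $q'\le q$, and choose $\gamma:=A^{-1}(D_j/n)^{1-\nu}$. Since $P$ also has noise exponent $q'$, we get $P_X(h<\gamma)\le(D_j/n)^{2\nu-1}$. Hence level $j$ contributes at most $Ct_j(D_j/n)^\nu\le C(D/n)^\nu$ to the expectation. The process is linear in $u$, so we may sum over $j$. The remainder $u-u_J$ contributes $O(1/n)$. □

*Proof (of Theorem 2).* For the upper bounds let $\nu$ be specified below, and put

$$\epsilon:=n^{-1/(\omega+1/\nu)},\qquad\lambda:=\epsilon^{1/\beta},\qquad R_0:=(\epsilon/\lambda)^{1/2},\qquad f_0:=f_{P,\lambda}.$$

Then $(R_0^p/n)^\nu=\epsilon$, $a(\lambda)\le A\epsilon$ and $\|f_0\|\le\sqrt AR_0$.

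*The SVM.* Take $\nu=\min\{\frac{q+1}{q+2},\frac1p\}$. Apply Lemmas 1 and 5 to $\{u_f:\|f\|\le R\}\cup\{0\}$ for the $O(\log n)$ radii $R=2^iR_0\le4\lambda^{-1/2}$, $i\ge0$. W.h.p. each has $Z\preceq(R^p/n)^\nu\le\epsilon R/R_0$. Since $\lambda\|f\|^2=\epsilon(\|f\|/R_0)^2$, there is an $\epsilon'\preceq\epsilon$ such that w.h.p.

$$|(P-P_n)(yf^*u_f)|\le\tfrac12P(hu_f)+\lambda\|f\|^2+\epsilon'\qquad\text{whenever }\|f\|\le2\lambda^{-1/2}.$$

Let $f$ minimize the SVM objective up to $1/n$, which can be done in polynomial time. The inequality applies to $f$ and $f_0$. Comparing their objective values by (9) gives

$$\tfrac12P(hu_f)\le2a(\lambda)+P_ng_{f_0}+2\epsilon'+1/n .$$

As $\mathbb EP_ng_{f_0}\le a(\lambda)$, we conclude that $\mathcal E(f)\preceq\epsilon$ w.h.p.

*The minimax upper bound.* Take $\nu=\frac{q+1}{q+2}$. Choose a $\frac14$-net $\mathcal F\subset\sqrt AR_0B_H$ of this ball, in the supremum norm on the first half of the sample. By Lemma 1 we can achieve $\log|\mathcal F|\preceq R_0^p$.

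Let $f_1\in\mathcal F$ approximate $f_0$. Applying (2) to $\pm2(f_1-f_0)$ gives $P_X(|f_1-f_0|\ge\frac12)\preceq R_0^p/n\le\epsilon$ w.h.p. At every other point where $f_1$ has the wrong sign, $u_{f_0}>\frac12$. Hence $\mathcal E(f_1)\preceq\epsilon$.

Let $f_2\in\mathcal F$ minimize the number of errors on the second half. Apply Lemma 5, with $1$ in place of $p$, to the finite class $\{u_{\operatorname{sign}f}:f\in\mathcal F\}\cup\{0\}$. This gives $\mathcal E(f_2)\le3\mathcal E(f_1)+2Z\preceq\epsilon$ w.h.p.

*The minimax lower bound.* Let $r_{\rm stat}<r<\frac{q+1}{q+2}$, and put

$$\epsilon:=n^{-r},\qquad\gamma:=\tfrac12\epsilon^{1/(q+1)},\qquad\mu:=\epsilon^{q/(q+1)},\qquad D:=\lceil n\mu\gamma^2\rceil .$$

Give each point $D^{1/2-1/p}e_j\in X_p$, $j\le D$, the mass $\mu/D$ and $\eta=(1\pm\gamma)/2$, with independent uniform signs. Put the remaining mass on $(0,1)$.

These distributions have noise exponent $q$ and $\mathcal L(1)\le\epsilon$. On their support $f^*=1+\langle w,\cdot\rangle$ with $\|w\|\le2D^{1/p}$. Since $\epsilon^\omega D\to0$, Lemma 2 shows that they belong to $\mathcal P(H_p,q,\beta)$ for large $n$.

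Changing one sign changes the law of $T$ by a Kullback–Leibler divergence of at most $Cn\mu\gamma^2/D\le C$. By Assouad's argument, any classifier errs on an expected fraction at least $c>0$ of the $D$ points. With probability at least $c/2$ this fraction is at least $c/2$, and then $\mathcal E(f_T)\ge c\epsilon/4$. □

## 6 Proof of Theorem 3

The classifier repeatedly corrects a preliminary classifier by a cubic function of whitened features. The cubic coefficient tensor is unfolded into a matrix, as in tensor PCA [19]. Put

$$\epsilon:=n^{-\beta/(2-\beta)},\qquad\lambda:=\epsilon^{1/\beta},\qquad R:=(\epsilon/\lambda)^{1/2},\qquad\delta_*:=R^2\epsilon=R^6/n=n^{-\frac{2\beta-1}{2-\beta}}.$$

**Lemma 6.** *Let $P\in\mathcal P(H,\infty,\beta)$ and $\delta\ge\delta_*$, and let $f_1:X\to\{-1,1\}$ satisfy $P_X(f_1\ne f^*)\le\delta$. From two fresh samples of size $\lfloor n/\log n\rfloor$ one can compute in polynomial time an $f_2$ with $\mathcal E(f_2)\preceq\sqrt{\delta\delta_*}$, with failure probability $O(1/\log n)$.*

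*Proof.* Multiplying the labels and the functions of $H$ by $f_1$, we may assume $f_1\equiv1$. Let $k$ be the resulting kernel and $\phi$ the feature map of $1+k$. Then $g:=1-f_{P,\lambda}=\langle w,\phi\rangle$ with $\|w\|,\|g\|_\infty\le CR$. Write $P_\pm:=P(\cdot\times\{\pm1\})$.

Where $f^*=1$, the conditional excess hinge risk of $1-g$ is at least $(1-\eta)|g|/A$. Hence $P_-g^2\le CR\epsilon+CR^2\delta\le CR^2\delta$.

*Whitening.* Let $\Sigma:=P_-(\phi\otimes\phi)$, and let $\hat\Sigma$ be its estimate from the first sample. Apply (4) to $\mathbf 1\{y=-1\}(\Sigma+\delta)^{-1/2}\phi$. Since $n\delta\ge R^6$ is at least a positive power of $n$, the operator $\hat\Sigma+\delta$ lies between $\frac12(\Sigma+\delta)$ and $2(\Sigma+\delta)$ with the required probability. We condition on such a first sample. Then $\psi:=\sqrt\delta(\hat\Sigma+\delta)^{-1/2}\phi$ satisfies

$$\|\psi\|\le C,\qquad\|P_-(\psi\otimes\psi)\|\le2\delta,\qquad g=\langle w',\psi\rangle\ \text{ with }\|w'\|\le CR .$$

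*The program.* Let $\mathcal F$ consist of the functions $\langle\psi,W(\psi\otimes\psi)\rangle$, where the operator $W$ has nuclear norm at most $CR^3$. For a suitable $C$ it contains $F_0:=g^3/4$.

The conditional excess hinge risk of the value $1-s$ is convex and piecewise linear in $s$. Its only kinks are at $0$ and $2$, and it vanishes at one of them. The map $s\mapsto s^3/4$ is increasing, fixes $0$ and $2$, and has derivative at most $CR^2$ on the relevant range. Therefore $\mathcal L(1-F_0)\le CR^2\mathcal L(1-g)\le C\delta_*$.

Let $\hat F\in\mathcal F$ minimize the hinge risk of $1-F$ on the second sample up to $1/n$, and put $f_2:=1-\hat F$. We may restrict $W$ to the spans of the $\psi(x_i)$ and the $\psi(x_i)\otimes\psi(x_i)$, whose inner products follow from kernel values by linear algebra. So this is a semidefinite program of polynomial size.

*Analysis.* Split $P=P'+P''$, where $P_-':=P_-$ and $P_+':=\min\{P_+,2P_-\}$. Both parts have $f^*$ as a Bayes classifier, so the excess risks split accordingly. The part $P''$ has only positive labels. For the analysis, randomly mark each example as coming from $P'$ or from $P''$. Let

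$$Z:=\sup_{F\in\mathcal F}\big|(P'-P_n')\big((1-y(1-F))_+-(1-y)_+\big)\big| .$$

By symmetrization and contraction,

$$\mathbb EZ\preceq\frac{R^3}n\,\mathbb E\Big\|\sum\varepsilon_i\,\psi_i\otimes(\psi_i\otimes\psi_i)\Big\|,$$

where the sum runs over the examples from $P'$. Let $G$ be the Gram matrix of these $\psi_i$. Schur's inequality gives $\|G\circ G\|\le C\|G\|$ for the entrywise square, so both terms in (3) are at most $C\|G\|^{1/2}$. Since $P_X'\le3P_-$, inequality (4) gives $\mathbb E\|G\|\preceq n\delta$. Thus $\mathbb EZ\preceq R^3\sqrt{\delta/n}=\sqrt{\delta\delta_*}$.

Writing $\mathcal L'$ for the excess hinge risk under $P'$, the choice of $\hat F$ yields

$$\mathcal L'(1-\hat F)+P_n''\hat F_+\le\mathcal L'(1-F_0)+P_n''(F_0)_++2Z+1/n .$$

The right-hand side is nonnegative and has mean $\preceq\sqrt{\delta\delta_*}$.

Finally, $\mathcal F$ lies in a ball of radius $CR^3$ in the RKHS of the bounded kernel $\langle\psi(x),\psi(x')\rangle^3$. Apply Lemma 1 with $p=2$ and (2) to the functions $F$ multiplied by the indicator of the mark $P''$. This gives $P''(\hat F\ge1)\preceq P_n''\hat F_++R^6/n$. The claim now follows from $\mathcal E(f_2)\le\mathcal L'(1-\hat F)+P''(\hat F\ge1)$ and Markov's inequality. □

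*Proof (of Theorem 3).* Start from $f_1\equiv1$ and $\delta=1$. Since $h\ge1/A$, Lemma 6 replaces $\delta$ by $\Lambda\sqrt{\delta\delta_*}$, where $\Lambda$ is a fixed power of $\log n$. After $J:=\lceil\log_2\log n\rceil$ rounds on disjoint parts of $T$ we have $\delta\le\Lambda^2\delta_*^{1-2^{-J}}\preceq\delta_*$. The total failure probability is $O(J/\log n)\to0$. □

## Appendix

We verify Conjecture 1 for low-degree tests, following the method of [6]. Let $\mathbb E_0$ and $\mathbb E_1$ refer to the null law and the planted law.

**Proposition 1.** *Assume (1). Uniformly in $\tau$ and over all polynomials $F$ in $z_1,\dots,z_M$ of degree at most $D\le d^{\delta/2}$, we have, as $d\to\infty$,*

$$|\mathbb E_1F-\mathbb E_0F|^2\le o(1)\operatorname{Var}_0F .$$

*Proof.* Let $\mathrm{He}_j$ be the Hermite polynomials, and put $c_j:=\mathbb E_1\mathrm{He}_j(\langle z_1,v\rangle)/\sqrt{j!}$. By the Hermite expansion in [6, Lemma 6.4], the best constant in the claimed inequality is

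$$\sum_{t=1}^D\mathbb E\langle v,v'\rangle^t\sum_{\alpha\in\mathbb N_0^M,\,|\alpha|=t}\ \prod_{i=1}^Mc_{\alpha_i}^2, \tag{10}$$

where $v'$ is an independent copy of $v$.

We have $\langle z_1,v\rangle=\sqrt{1-\tau^2}\,\xi+\tau G$. Here $G$ is standard normal, and $\xi$ is independent of $G$ with mean $0$, variance $1$ and $|\xi|\le\sqrt m$. Hence $c_j=(1-\tau^2)^{j/2}\,\mathbb E\,\mathrm{He}_j(\xi)/\sqrt{j!}$, and $c_1=c_2=0$.

From $\mathrm{He}_j(x)=\mathbb E(x+\mathrm iG)^j$ and $j!\ge(j/e)^j$ we get $|\mathrm{He}_j(x)|/\sqrt{j!}\le(2\sqrt e\max\{1,|x|\})^j$. Since $\mathbb E|\xi|^j\le m^{j/2-1}$, it follows for $j\ge3$ that

$$c_j^2\le4(4e)^jm^{j-2}\le18^jm^{j-2}.$$

A multi-index contributing to (10) therefore has $s\le t/3$ nonzero entries. For each $s$ there are at most $M^s2^t$ such indices, and each contributes at most $18^tm^{t-2s}$. Furthermore $0\le\mathbb E\langle v,v'\rangle^t\le(t/d)^{t/2}$, and (1) implies $m^2\le M$. So (10) is at most

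$$\sum_{t=3}^Dt\Big(36\sqrt t\,\big(Mm/d^{3/2}\big)^{1/3}\Big)^t\le\sum_{t\ge3}t\big(36\,d^{-\delta/12}\big)^t\to0 .\qquad\square$$
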